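# ONE BIT OF DEPENDENCE IS EXPENSIVE: THE QUERY COMPLEXITY OF COMPOSING A COUPLED FLOW WITH A GAUSSIAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training-free composition of flows rests on the endpoint posterior, the product of a model's data law with an isotropic Gaussian. A flow trained on independent noise–data pairs gives access to this product at polynomial cost. The question has been open for optimal transport (OT) and other dependent couplings. We answer it in a black-box model where a call returns the flow's velocity and log-likelihood to inverse-polynomial accuracy, and the Gaussian is centered at a noisy data point. Suppose the coupling has density at most $e^\ell$ relative to the independent one, with $\log d\le\ell\le d$ in dimension $d$. Then the worst-case number of calls at fixed sampling accuracy is $\exp(\Theta(\sqrt{d\ell}))$. The upper bound needs no smoothness of the data and covers every minibatch matching rule of batch size $n$, with $\ell=\log n$. The lower bound is $\exp(\Omega(\sqrt d))$ even for a coupling that carries one bit. Quadratic-cost minibatch OT escapes this barrier. Its cost is polynomial in $d$ for each fixed $n$, and jointly polynomial in $d$ and $n$ for well-spread data. Exact OT does not escape it: $2^{d/2}$ exact calls can fail on data that an independently coupled flow denoises in one call.

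## 1 INTRODUCTION

A flow-matching model is trained on pairs of noise and data, and the trainer chooses how to pair them. Independent pairs give a diffusion model in different coordinates (Lipman et al., 2023). Dependent pairs, usually chosen by minibatch OT, give straighter trajectories (Pooladian et al., 2023; Tong et al., 2024). At the population optimum both choices generate the same data law. They may differ greatly in what else can be done with the model.

*Score Addition Is Not Composition* (Anonymous, 2027) makes the issue concrete. Its identities express a composition through the endpoint posteriors $p(x_1)\mathcal N(x;tx_1,(1-t)^2I)/p_t(x)$ of the factors. Its sampler, CompFM, reads their first two moments from the velocity. Both steps use independence. The paper reports that the method degrades under minibatch OT, traces the failure to a coupling ratio that the trained field does not expose, and leaves the extension open.

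The failure of one formula does not show that the posterior is out of reach. We ask how many calls *any* algorithm needs to recover it. Since the posterior is the product of the model with a Gaussian, this is also the simplest nontrivial composition problem. We obtain four results.

1. **An algorithm for every coupling of bounded ratio (§4, Thm. 1).** If the coupling ratio is at most $e^\ell$ with $\ell\le d$, then $\exp(O(\sqrt{d(\ell+\log d)}))$ likelihood calls suffice at fixed accuracy. The algorithm never learns or evaluates the ratio. By comparison, importance sampling from the model can cost $\exp(\Theta(d))$.
2. **A matching lower bound (Thm. 2).** For $\log2\le\ell\le d$, every algorithm needs $\exp(\Omega(\sqrt{d\ell}))$ calls on some such coupling. This holds even when velocities and log-likelihoods have errors as small as $\exp(-c\sqrt{d\ell})$.
3. **Polynomial cost for minibatch OT (Thm. 3).** With the quadratic cost, polynomially many likelihood calls suffice for any data law and fixed batch size. Under a spread condition on the data, the cost is also polynomial in the batch size.
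4. **Exponential cost for exact OT (Thm. 4).** Even with exact local access to the Brenier potential, $2^{d/2}$ calls can leave an error of order one per coordinate.

All results concern one isotropic Gaussian factor whose center is a noisy data point. This is the distribution on which an independently coupled flow is trained. Section 6 describes what lies outside this setting.

## 2 RELATED WORK

**Guidance under dependent couplings.** Feng et al. (2025) give a guidance formula for general flows. It contains a ratio of couplings, which they approximate by one, and their Monte Carlo estimator has high variance in high dimension. Clémente et al. (2026) and Petrović et al. (2026) also study how couplings interact with guidance. Höppe et al. (2026) find that closed-form couplings on $N$ data points differ from independent pairing by an energy fraction of order $(\log N)/d$. Theorem 2 shows that weak dependence can nevertheless be computationally expensive. We know of no earlier query bounds for this task in terms of the coupling.

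**Posterior sampling.** Under independence, an isotropic Gaussian observation is handled by starting the reverse diffusion at the observation. Convergence results such as Benton et al. (2024) then give polynomial cost. Bruna & Han (2024) take this operation as a primitive. Gupta et al. (2024) prove cryptographic hardness for general linear measurements. Our lower bounds concern the isotropic primitive itself, so the hardness comes from the coupling.

**Sampling with approximate guides.** That crude counting estimates suffice for accurate sampling goes back to Sinclair & Jerrum (1989). Rohatgi et al. (2025) develop this for imperfect value functions. Our branching sampler follows that principle and standard particle methods (Aldous & Vazirani, 1994; Del Moral, 2004). The new step is to construct adequate guides from a flow trained with the wrong coupling. Its main tool is reverse hypercontractivity (Borell, 1982; Mossel et al., 2006).

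**Query lower bounds.** Xun & Price (2026) prove a $\widetilde\Omega(\sqrt d)$ bound for unconditional diffusion sampling. We borrow their use of random codebooks near the decoding threshold and of a reference oracle. Here the coupling hides each codeword, and the resulting bound is exponential in $\sqrt d$.

## 3 THE STRUCTURE OF DEPENDENT COUPLINGS

**Setup.** Let $\gamma=\mathcal N(0,I_d)$ with $d\ge2$, and let $\kappa_v$ be the density of $\mathcal N(0,vI_d)$. The data law $p$ has a finite second moment. A flow is trained on pairs $(Z,X)\sim\pi$, with $Z\sim\gamma$ and $X\sim p$, along $x_t=(1-t)Z+tX$. Put $y=x_t/t$ and $\sigma=(1-t)/t$. The flow's marginal and velocity are then equivalent to

$$q_\sigma=\operatorname{Law}(X+\sigma Z),\qquad m^\pi_\sigma(y)=\mathbb E[X\mid X+\sigma Z=y]=x_t+(1-t)v(t,x_t).$$

Independent training would instead give the marginal $p_\sigma=p*\kappa_{\sigma^2}$. Throughout, $G\sim\gamma$ is independent of $(Z,X)$, and $c,C$ are positive absolute constants.

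**The task.** Given $\sigma>0$ and $Y=X+\sigma G$, we want a sample from the product

$$p(dx\mid Y)\propto p(dx)\,\mathcal N(x;Y,\sigma^2I).\tag{1}$$

Let $r>0$ and $\delta\in(0,1)$. An algorithm **$(r,\delta)$-composes** if its output $\hat X$ can be coupled, given $Y$, with a sample $X'$ of (1) so that $\Pr(\|\hat X-X'\|>r)\le\delta$. The probability includes $Y$.

**The oracle.** A model consists of probability densities $V_\sigma$ and endpoint predictors. A call at $(y,\sigma)$ returns $\log V_\sigma(y)$ and the predicted endpoint. Each answer has a numerical error of norm at most $\varepsilon$, which may be random or adaptive. The oracle is **$\varepsilon$-accurate** if, in addition, $\mathrm{TV}(V_\sigma,q_\sigma)\le\varepsilon$ for all $\sigma$.

In practice a likelihood is obtained by integrating the divergence of the velocity along one trajectory (Grathwohl et al., 2019). We count this as one call. Our algorithms use only likelihoods, and our lower bounds allow both answers.

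**Assumption 1** (bounded coupling ratio). The ratio $\rho=d\pi/d(\gamma\otimes p)$ exists and satisfies $\rho\le e^\ell$.

This bounds the mutual information between noise and data by $\ell$. It also describes minibatch training. A *batch-$n$ rule* draws $n$ sources and $n$ data points independently, matches them by any possibly random permutation, and returns a uniformly chosen matched pair.

**Lemma 1** (batches and ratios). *Every batch-$n$ rule satisfies Assumption 1 with $\ell=\log n$. Conversely, every coupling satisfying Assumption 1 is within total variation $\sqrt{e^\ell/n}$ of some batch-$n$ rule.*

The next two lemmas give the benefit and the cost of resampling a fraction $\tau^2\in(0,1)$ of the noise variance.

**Lemma 2** (fresh noise finds rare sets; Borell). *Let $G_1,G_2\sim\gamma$ be jointly Gaussian with cross-covariance $\sqrt{1-\tau^2}\,I$. If $0\le f\le1$ and $\mathbb Ef(G_2)\ge\alpha>0$, then for $\eta\in(0,1)$,*

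$$\Pr\Big(\mathbb E[f(G_2)\mid G_1]<(\alpha\eta)^{2/\tau^2}\Big)\le\eta.$$

**Lemma 3** (cost of one reverse step). *Let $\sigma'^2=(1-\tau^2)\sigma^2$, $Y'\sim p_{\sigma'}$, and $Y=Y'+\tau\sigma G'$ with $G'\sim\gamma$ independent. For every $p$,*

$$\mathbb E\,\frac{p_{\sigma'}(Y')}{p_\sigma(Y)}\le D:=(1-\tau^2)^{-d}.$$

Finding noise that the coupling could have paired with $X$ thus costs about $e^{\ell/\tau^2}$ trials. Staying consistent with the observation costs about $e^{\tau^2d}$. The two costs balance at $\tau^2=\sqrt{\ell/d}$.

## 4 RELAY: SAMPLING WITHOUT THE COUPLING RATIO

**Levels.** Fix $\tau^2\le1/2$. Set $\sigma_k=\sigma(1-\tau^2)^{k/2}$ and $p_k=p_{\sigma_k}$. Let $K$ be the first index with

$$\sigma_K\le\frac{\delta\min(\sigma,r)}{8\sqrt d},\qquad\text{and put}\qquad\zeta=\frac{\delta}{100K}.$$

From an endpoint $Y_K$, generate a path by $Y_k=Y_{k+1}+\tau\sigma_kG_k$, with independent $G_k\sim\gamma$. We use three path laws:

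- Under $\mathbb P$, $Y_K=X+\sigma_KG$. Thus $Y_k\sim p_k$.
- Under $\mathbb Q$, $Y_K=X+\sigma_KZ$. Assumption 1 gives $\mathbb Q\le e^\ell\,\mathbb P$, jointly with $X$.
- Under $\mathbb V$, $Y_K\sim V_{\sigma_K}$.

**The sampler.** Relay uses probability densities $U_0,\dots,U_{K-1}$, called guides, and the terminal density $U_K=V_{\sigma_K}$. Its parameters $B$ and $\Lambda$ and its work limit are given in App. A.4.

1. Place $\mathrm{Poisson}(B)$ particles at the input.
2. A level-$k$ particle at $y$, for $k<K$, makes $\mathrm{Poisson}(\Lambda)$ proposals $y'\sim\mathcal N(y,\tau^2\sigma_k^2I)$. Each becomes a level-$(k+1)$ particle with probability $\min\{1,U_{k+1}(y')/(\Lambda U_k(y))\}$.
3. Return a uniformly chosen level-$K$ particle.

The sampler returns $0$ if $U_0$ vanishes at the input, if no particle survives, or if it reaches the work limit.

Along a path on which the minimum is never active, the guide ratios telescope. A guide may therefore be wrong by a large factor, at a cost in population size.

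**Proposition 1** (one-sided guides suffice). *Suppose Assumption 1 holds and the oracle is $\varepsilon$-accurate with $\varepsilon\le\zeta$. Let the guides be chosen, possibly at random, independently of the input. Suppose each can be evaluated within a factor $e^{\pm\varepsilon}$ using $J$ calls, and that for some $M_0\ge1$,*

$$\mathbb Q\big(p_k(Y_k)>M_0\,U_k(Y_k)\big)\le\zeta\qquad(0\le k<K).\tag{2}$$

*Then Relay $(r,\delta)$-composes with $\operatorname{poly}(e^\ell,M_0,D,J,1/\zeta)$ calls.*

**Guides from random translates.** The model's own density need not satisfy (2), since it can miss typical independently noised data. We instead draw $w_{k,1},\dots,w_{k,J}\sim\mathcal N(0,\tau^2\sigma_k^2I)$ once and set

$$U_k(y)=\frac1J\sum_{j=1}^JV_{\sigma_{k+1}}(y+w_{k,j}).\tag{3}$$

**Proposition 2** (translates suffice). *Under Assumption 1, with an $\varepsilon$-accurate oracle and $\varepsilon\le\zeta/8$, the guides (3) satisfy (2) for some $J,M_0$ with*

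$$\log J+\log M_0\le C\Big(\tau^2d+\frac{\ell+\log(1/\zeta)}{\tau^2}\Big).$$

## 5 THEORY

**Theorem 1** (upper bound for every bounded ratio). *Let $H=\ell+\log(ed/\delta)+\log\log(e+\sigma/r)$ and $\tau^2=\min\{1/2,\sqrt{H/d}\}$. Suppose Assumption 1 holds and the oracle is $\varepsilon$-accurate with $\varepsilon\le\delta/(800K)$. Then Relay $(r,\delta)$-composes with at most*

$$\exp\big(C(\sqrt{dH}+H)\big)$$

*calls. Here $K\le C\sqrt d\,\log\big(d(e+\sigma/r)/\delta\big)$.*

**Corollary 1** (recovering the inputs of CompFM). *Suppose also that $\|X\|\le R$, and take $r=R\sqrt\delta$. Then $\lceil1/\delta\rceil$ runs estimate the mean and covariance of (1) with mean-square errors $O(R^2\delta)$ and $O(R^4\delta)$ over $Y\sim p_\sigma$. The covariance error is in Frobenius norm.*

These moments determine the velocity and Jacobian that independent training would have produced. The corollary therefore converts a coupled flow into an independently coupled one, in mean square, without training.

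**Theorem 2** (lower bound). *There is $c>0$ such that the following holds for all large $d$, all $\log2\le\ell\le d$, and all $\varepsilon\ge e^{-c\sqrt{d\ell}}$. Take $\sigma=1$ and any randomized algorithm making at most $e^{c\sqrt{d\ell}}$ adaptive calls, at arbitrary points and noise levels. There are a law $p$ with $\mathbb E\|X\|^2\le9d$, a coupling satisfying Assumption 1, and an $\varepsilon$-accurate oracle on which the algorithm:*

*(i) does not $(\sqrt d/2,\,1/12)$-compose;*

*(ii) misses the mean of (1) by more than $\sqrt d/3$ with probability greater than $1/12$.*

*The oracle returns the true $\log q_\sigma$ and $m^\pi_\sigma$ with independent bounded noise.*

**Corollary 2** (the price of dependence). *Take $\sigma=1$, $r=\sqrt d/2$, $\delta=1/12$ and $\varepsilon=1/d$. For $\log d\le\ell\le d$, the worst-case query complexity under Assumption 1 is $\exp(\Theta(\sqrt{d\ell}))$.*

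The couplings in Theorem 2 are designed to be hard. The quadratic cost has symmetries that yield much better guides. Call $p$ **$(\alpha,\beta)$-spread**, with $0<\alpha\le1$, if for some known $\mu$ and $R$, two independent samples satisfy

$$\|X-\mu\|\le R\quad\text{and}\quad\langle X-\mu,\,X-X'\rangle>\alpha R\,\|X-X'\|\tag{4}$$

with probability at least $1-\beta$. For example, data of constant norm are $(1/2,\beta)$-spread if two samples have cosine below $1/2$ with probability at least $1-\beta$.

**Theorem 3** (minibatch OT). *Let $\pi$ be the batch-$n$ rule that minimizes total squared distance, with uniform tie-breaking. Put $T=(nd/\delta)\log(e+\sigma/r)$. Given a $(1/Q)$-accurate oracle, Relay $(r,\delta)$-composes with at most $Q$ calls, where:*

*(i) $Q=T^{Cn}$ for every data law;*

*(ii) $Q=T^{C/\alpha^2}$ if $p$ is $(\alpha,T^{-C})$-spread.*

The case $n=1$ is independent training. Comparing it with Theorem 2 at $\ell=\log2$ shows that one bit of dependence can raise the cost from polynomial to $\exp(\Omega(\sqrt d))$.

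For exact OT we have $X=\nabla\varphi(Z)$ with $\varphi$ convex (Brenier, 1991), and we allow a stronger oracle. An **exact call** at $(y,\sigma)$ returns the unique $z$ with $y\in\sigma z+\partial\varphi(z)$, together with the germ of $\varphi$ at $z$. The algorithm may also request the germ at any $z$ directly. An exact call determines the velocity, the density, and all their derivatives wherever they exist.

**Theorem 4** (exact OT). *Fix $\Gamma\ge1$ and a large even $d$. For every randomized algorithm making at most $2^{d/2}$ exact calls, there is a law $p$ with $\mathbb E\|X\|^2\le C\Gamma^4d$ such that:*

*(i) $X$ can be recovered from $X+\Gamma G$, hence also from $Y=X+G$, with probability at least $1-e^{-cd}$. Moreover, $\mathbb E\|X-\mathbb E[X\mid Y]\|^2\le C\Gamma^4d\,e^{-cd}$.*

*(ii) Given $Y$ and the OT flow of $p$, the algorithm achieves $\|\hat X-X\|\le\sqrt d/30$ with probability at most $e^{-cd}$. In particular, it does not $(\sqrt d/30,\,0.99)$-compose.*

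By (i), one call to the exact independently coupled flow essentially returns $X$. The OT flow fails even when the noise is smaller than necessary by the arbitrary factor $\Gamma$.

Appendix A contains the proofs.

## 6 LIMITATIONS

The upper bounds handle one isotropic Gaussian factor at a typical center. They recover the moments that CompFM uses, but they do not sample the product of two arbitrary flows or control errors far from $p_\sigma$. The lower bounds do apply to general two-flow composition, because a Gaussian is an admissible second factor.

We count likelihood calls and assume that the model's marginals are accurate in total variation. Implementing a call by an ODE solve has an additional cost that depends on the regularity of the network. Relay uses a particle population, and its exponents have not been optimized. We report no experiments and make no claim of practical efficiency.

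Theorem 2 needs nonzero numerical error, whereas Theorem 4 does not. For $\ell<\log d$, the upper and lower exponents differ by a factor of at most $O(\sqrt{\log d})$. For quadratic-cost minibatch OT on arbitrary data, the optimal dependence on a growing batch size remains open.

## 7 CONCLUSION

The training coupling determines how expensive it is to recover a flow's endpoint posterior. In our oracle model, a ratio bound $e^\ell$ with $\log d\le\ell\le d$ costs $\exp(\Theta(\sqrt{d\ell}))$ calls in the worst case. Quadratic-cost minibatch OT has polynomial cost for fixed batches or well-spread data. Exact OT can have exponential cost, so perfectly straight trajectories can make even the simplest composition inaccessible.

## AI USE STATEMENT

An AI system developed and wrote this paper. The proofs have not been formally verified or independently refereed.

## A PROOFS

Auxiliary symbols are local to each subsection.

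### A.1 Lemma 1

Write $i\to j$ if source $i$ is matched to target $j$. For measurable $E$,

$$\pi(E)=\frac1n\sum_{i,j}\Pr\big((z_i,x_j)\in E,\ i\to j\big)\le n\,(\gamma\otimes p)(E).$$

For the converse we round a matrix in the manner of Altschuler et al. (2017). Let $P_{ij}=\rho(z_i,x_j)/n$, with row sums $a_i$ and column sums $b_j$. Each sum has mean $1$ and variance at most $e^\ell/n$. The matrix $P'_{ij}=P_{ij}/(\max(1,a_i)\max(1,b_j))$ is doubly substochastic, and

$$\frac1n\,\mathbb E\sum_{i,j}(P_{ij}-P'_{ij})\le\mathbb E(a_1-1)_++\mathbb E(b_1-1)_+\le\sqrt{e^\ell/n}.$$

Increase $P'$ to a doubly stochastic matrix, and use Birkhoff's theorem to draw a permutation with that mean. The resulting batch rule and $\pi$ both dominate the measure $\frac1n\mathbb E\sum_{i,j}P'_{ij}\delta_{(z_i,x_j)}$. Its mass is at least $1-\sqrt{e^\ell/n}$. □

### A.2 Lemma 2

Put $a=1-\sqrt{1-\tau^2}\ge\tau^2/2$. Borell's inequality states that, for nonnegative $f$ and $g$,

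$$\mathbb E[g(G_1)f(G_2)]\ge(\mathbb Eg^a)^{1/a}\,(\mathbb Ef^a)^{1/a}.$$

Let $g$ be the indicator of the event in the lemma. The left side is at most $(\alpha\eta)^{2/\tau^2}$. Since $f^a\ge f$, the right side exceeds this number if $\mathbb Eg>\eta$. □

### A.3 Lemma 3

The expectation is $\iint p_{\sigma'}(y')^2\kappa_{\tau^2\sigma^2}(y-y')/p_\sigma(y)\,dy\,dy'$. By Cauchy–Schwarz,

$$\frac{p_{\sigma'}(y')^2}{p_\sigma(y)}\le\mathbb E_X\frac{\kappa_{\sigma'^2}(y'-X)^2}{\kappa_{\sigma^2}(y-X)}.$$

It therefore suffices to treat $X=0$. Put $a=1-\tau^2$. For independent standard normals $g,g'$, each coordinate contributes

$$a^{-1/2}\,\mathbb E\exp\Big(\tfrac12\big[(\sqrt a\,g+\tau g')^2-g^2\big]\Big)=a^{-1/2}\det\begin{pmatrix}1+\tau^2&-\tau\sqrt a\\-\tau\sqrt a&a\end{pmatrix}^{-1/2}=a^{-1}.\qquad\square$$

### A.4 Proposition 1

Set

$$M=e^\ell M_0/\zeta,\qquad\Lambda=e^{2\ell}DM_0/\zeta^2,\qquad B=(K+1)M/\zeta^2.$$

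The work limit is $2KBM\Lambda/\zeta$ proposals. Since $K\le1/\zeta$, this gives the claimed number of calls.

*Step 1 (good paths).* Let $v_k$ and $\bar q_k$ be the densities of $Y_k$ under $\mathbb V$ and $\mathbb Q$. Then $\bar q_k\le e^\ell p_k$ and $v_K=U_K$. Call a path *good* if, for all $k<K$,

$$v_k(y_k)\le MU_k(y_k)\quad\text{and}\quad U_{k+1}(y_{k+1})\le\Lambda U_k(y_k).$$

For each $k$, these follow from four inequalities evaluated along the path:

$$p_k\le M_0U_k,\qquad v_k\le\bar q_k/\zeta,\qquad U_{k+1}\le\bar q_{k+1}/\zeta,\qquad p_{k+1}\le(e^\ell D/\zeta)\,p_k.$$

Each fails with $\mathbb Q$-probability at most $\zeta$. The first is (2). The next two follow from Markov's inequality, because $v_k$ and $U_{k+1}$ integrate to one. The last follows from Lemma 3, Markov's inequality and $\mathbb Q\le e^\ell\mathbb P$.

Let $g(y_0)$ be the $\mathbb V$-probability of a bad path, given $Y_0=y_0$ and the guides. The path laws $\mathbb V$ and $\mathbb Q$ differ by at most $\varepsilon$ in total variation. Hence $\mathbb Eg(Y_0)\le5K\zeta$ for $Y_0\sim v_0$.

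*Step 2 (two comparison trees).* Fix the guides and $y_0$, and ignore the work limit for now. If $U_0(y_0)=0$ then $g(y_0)=1$, and we charge this failure to $g$. Otherwise put $a=Bv_0(y_0)/U_0(y_0)$.

Use common proposals and common uniform variables for acceptance. Whatever the numerical errors, the actual tree lies between two trees. The lower tree multiplies each ideal acceptance probability by $e^{-2\varepsilon}$. The upper tree multiplies it by $e^{2\varepsilon}$, capped at one.

Let $N^-(E)$ count the final particles of the lower tree that lie in $E$ and have good ancestral paths. Write $N^-=N^-(\mathbb R^d)$. Let $N^+$ count all final particles of the upper tree. The guide ratios telescope, so

$$\mathbb EN^-(E)=a\,e^{-2K\varepsilon}\,\mathbb V(Y_K\in E,\ \text{good}\mid y_0),\qquad\mathbb EN^+\le a\,e^{2K\varepsilon}.\tag{5}$$

*Step 3 (variance).* For a level-$k$ particle $u$ of the lower tree, let $h(u)$ be its expected contribution to $N^-$, given its ancestral path. Applying the compound Poisson variance formula at each generation gives

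$$\operatorname{Var}N^-=\sum_{k=0}^K\mathbb E\sum_{u\text{ at level }k}h(u)^2.$$

Telescoping gives $h(u)\le v_k(y_k)/U_k(y_k)$. If this ratio exceeds $M$, no continuation is good and $h(u)=0$. Thus $h(u)\le M$ always. At each level, $\mathbb E\sum_uh(u)=\mathbb EN^-\le a$. It follows that $\operatorname{Var}N^-\le(K+1)Ma$.

*Step 4 (the output).* Given the trees, the output lies in $E$ with probability at least

$$\frac{N^-(E)}{N^+}\ge\frac{N^-(E)}a-\Big(\frac{N^+}a-1\Big)_+,$$

where $0/0=0$. Also $(N^+-a)_+\le N^+-N^-+|N^--\mathbb EN^-|$. By (5) and Step 3, the output law differs from $\mathbb V(Y_K\in\cdot\mid y_0)$ in total variation by at most

$$7K\varepsilon+2g(y_0)+\sqrt{(K+1)M/a}.$$

For $Y_0\sim v_0$ we have $\mathbb E[1/a]\le1/B$. The last term therefore has mean at most $\zeta$.

*Step 5 (work).* The expected size of level $k$ of the upper tree is at most

$$2B\,\frac{(U_k*\kappa_{\sigma^2-\sigma_k^2})(y_0)}{U_0(y_0)},$$

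where $\kappa_0$ is a point mass. Its integral against $v_0$ over $\{v_0\le MU_0\}$ is at most $2BM$. Outside that set, $g=1$. By Markov's inequality, the work limit is reached with probability at most $\zeta+5K\zeta$.

Combining the steps, on input $Y_0\sim v_0$ the input–output pair is within $24K\zeta$ of the $\mathbb V$-law of $(Y_0,Y_K)$.

*Step 6 (the true input).* Put $s=\sigma_K$, $W=X+sZ$ and $Y=X+\sigma G$. Write $\sigma G=\sqrt{\sigma^2-s^2}\,G'+sG''$ with independent $G',G''\sim\gamma$. Under $\mathbb Q$, the pair $(Y_0,Y_K)$ has the law of $(W+\sqrt{\sigma^2-s^2}\,G',\,W)$. Conditioning on $(X,Z,G'')$ shows that its total variation distance from $(Y,W)$ is at most

$$\frac{s\,\mathbb E\|Z-G''\|}{2\sqrt{\sigma^2-s^2}}\le\frac{s\sqrt d}\sigma\le\frac\delta8.$$

Thus the laws of $(Y,\hat X)$ and $(Y,W)$ differ by at most $24K\zeta+2\varepsilon+\delta/4$. Couple them with the same $Y$, and adjoin $X$ using its conditional law given $(Y,W)$. Given $Y$, this $X$ has law (1). Finally, $\Pr(\|W-X\|>r)\le s\sqrt d/r\le\delta/8$. The errors sum to less than $\delta$. □

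### A.5 Proposition 2

Fix $k$ and write $V=V_{\sigma_{k+1}}$. Set

$$\eta=\zeta e^{-\ell}/8,\qquad\lambda=(\eta e^{-\ell}/2)^{2/\tau^2},\qquad J=\lceil4D/(\eta^4\lambda^2)\rceil,\qquad M_0=2/(\eta^2\lambda).$$

These have the stated size because $\log D\le2\tau^2d$.

Let $S=\{y:V(y)\ge\eta\,p_{k+1}(y)\}$. Then $V(S^c)\le\eta$, so $q_{\sigma_{k+1}}(S^c)\le\eta+\varepsilon\le\zeta/4$. Call $x$ *covered* if

$$\gamma\{z:x+\sigma_{k+1}z\in S\}\ge e^{-\ell}/2.$$

If $x$ is not covered, Assumption 1 gives $\pi(X+\sigma_{k+1}Z\in S\mid X=x)<1/2$. The uncovered points therefore have $p$-mass at most $\zeta/2$.

We now work under $\mathbb P$. Given $X$, the normalized noises in $Y_k$ and $Y_{k+1}$ have correlation $\sqrt{1-\tau^2}$. Define

$$E=\{\mathbb P(Y_{k+1}\in S\mid X,Y_k)\ge\lambda\}.$$

Lemma 2 gives $\mathbb P(X\text{ covered},\,E^c)\le\eta$. Also $\mathbb P\big(E,\ \mathbb P(E\mid Y_k)<\eta\big)\le\eta$. Outside probability $2\eta$, a covered $X$ therefore implies $\mathbb P(Y_{k+1}\in S\mid Y_k)\ge\eta\lambda$.

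For $w\sim\mathcal N(0,\tau^2\sigma_k^2I)$, put

$$F(w)=\mathbf 1_S(Y_k+w)\,\frac{p_{k+1}(Y_k+w)}{p_k(Y_k)}.$$

Bayes' rule gives $\mathbb E_wF=\mathbb P(Y_{k+1}\in S\mid Y_k)$. Lemma 3 gives $\mathbb E_wF^2\le D/\eta$ outside probability $\eta$. When both moment bounds hold, Chebyshev's inequality gives $J^{-1}\sum_jF(w_{k,j})\ge\eta\lambda/2$ outside a further probability $\eta$. By the definition of $S$, this implies $U_k(Y_k)\ge p_k(Y_k)/M_0$.

Failure with covered $X$ thus has $\mathbb P$-probability at most $4\eta$, and $\mathbb Q$-probability at most $4\eta e^\ell=\zeta/2$. Under $\mathbb Q$ the marginal of $X$ is still $p$, so uncovered points add at most $\zeta/2$. □

### A.6 Theorem 1 and Corollaries 1–2

Since $H\ge1$, we have $\tau^{-2}\le\max(2,\sqrt d)$. This gives the bound on $K$ and shows that $\ell+\log(1/\zeta)\le CH$. By Propositions 1 and 2, the logarithm of the cost is at most $C(\tau^2d+H/\tau^2)$. This proves Theorem 1.

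For Corollary 1, project the outputs onto the ball of radius $R$. The coupling then gives $\mathbb E\|\hat X-X'\|^2\le5R^2\delta$. This bounds the averaged squared bias of the sample mean, whose variance is at most $R^2\delta$. The same argument applies to $xx^\top$, which on the ball is $2R$-Lipschitz and has Frobenius norm at most $R^2$.

For Corollary 2, $H=O(\ell)$ and $K=O(\sqrt d\log d)$. For large $d$, the choice $\varepsilon=1/d$ meets the hypotheses of both Theorems 1 and 2. □

### A.7 Theorem 2

Let $b=\min\{\lfloor\ell/\log2\rfloor,\lfloor c_0d\rfloor\}$, where $c_0$ is a small absolute constant. Put $\Delta=\sqrt{db}$. Then $\Delta\ge\max(b,\sqrt d)$ and $\Delta=\Theta(\sqrt{d\ell})$. Let $Q$ be the number of calls. We may assume that $Q$ and $1/\varepsilon$ are at most $e^{c'\Delta}$ for a sufficiently small $c'$.

*Step 1 (the instance).* Set $\beta=10^{-3}$ and $N=\lceil2^{d/2-b}e^{-31\sqrt d}\rceil$. For each $i\le N$, draw a uniformly random $b\times d$ matrix $\Theta_i$ with orthonormal rows. For each $i$ and $s\in\{\pm1\}^b$, draw a codeword $x_{i,s}\sim\gamma$. All draws are independent.

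To define $\pi$, first draw $Z\sim\gamma$. With probability $\beta$, draw $X\sim\gamma$ independently. Otherwise choose $i$ uniformly and set

$$X=x_{i,\operatorname{sign}(\Theta_iZ)}.$$

Given a codeword, $Z$ is a Gaussian conditioned on a set of measure $2^{-b}$. Hence $\rho\le2^b\le e^\ell$.

For a query $(y,\sigma)$, put

$$\mu=\frac y{1+\sigma^2},\qquad v=\frac{\sigma^2}{1+\sigma^2},\qquad L(x)=\frac{\kappa_{\sigma^2}(y-x)}{\kappa_{1+\sigma^2}(y)}=\frac{\kappa_v(x-\mu)}{\kappa_1(x)}.$$

Then

$$q_\sigma(y)=\kappa_{1+\sigma^2}(y)\Big[\beta+\frac{1-\beta}N\sum_{i,s}L(x_{i,s})\,\mathbf 1\{\operatorname{sign}\Theta_i(y-x_{i,s})=s\}\Big].\tag{6}$$

The prediction $m^\pi_\sigma(y)$ is the average of $\mu$ and the codewords, weighted by the terms in the bracket. The oracle adds fresh uniform noise from $[-\varepsilon,\varepsilon]$ to $\log q_\sigma(y)$, and from $[-\varepsilon/\sqrt d,\varepsilon/\sqrt d]^d$ to the prediction.

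*Step 2 (a constant-probability event).* Condition on choosing a codeword, with label $(i_*,s_*)$. Write $\Theta=\Theta_{i_*}$ and $Y=X+G$. Let $L_0$ denote $L$ for the query $(Y,1)$. Then

$$\log L_0(X)=\tfrac d2\log2+\|Y\|^2/4-\|G\|^2/2.$$

The random part has mean zero and variance $d/2$. Let $\Omega$ be the event that:

- $|\log L_0(X)-\frac d2\log2|\le30\sqrt d$;
- $\|Y\|\le2\sqrt d$, and all codewords have norm at most $3\sqrt d$;
- the squared distance from $\Theta G$ to the orthant with signs $s_*$ is at least $b/8$.

The first condition fails with probability at most $1/1800$, and the second with probability $o(1)$. The squared distance is a sum of $b$ independent squared negative parts of standard normals. It has mean $b/2$ and variance $5b/4$. By Paley–Zygmund, the third condition has probability at least $\frac9{16}\cdot\frac b{b+5}\ge\frac3{32}$. Thus $\Pr(\Omega)\ge0.093$ for large $d$.

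In the product (1), the Gaussian component has weight $\beta$, and a codeword $x$ has weight $(1-\beta)L_0(x)/(2^bN)$. On $\Omega$, the weight of $X$ is at least $e^{\sqrt d}/3$. All other weights together have conditional mean at most one given $(X,Y)$. So on $\Omega$, outside probability $o(1)$, the product puts mass $1-O(e^{-\sqrt d/2})$ on $X$, and its mean is within $o(1)$ of $X$.

*Step 3 (a reference run).* Run the algorithm on $Y$, deleting group $i_*$ from (6) and from the weighted average. Given $Y$, this run is independent of $X$, $\Theta$, and the other codewords in that group. The conditional law of $X$ is $\mathcal N(Y/2,I/2)$. The reference output is therefore within $\sqrt d/2$ of $X$ with probability at most $\Pr(\chi_d^2\le d/2)=o(1)$.

Fix a query of the reference run and define

$$\omega=\frac1{\beta N}\sum_sL(x_{i_*,s})\,\mathbf 1\{\operatorname{sign}\Theta(y-x_{i_*,s})=s\}.$$

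On $\Omega$, restoring the group changes the log-density by at most $\omega$. It changes the prediction by at most $\omega(6\sqrt d+\|\mu\|)$. We claim that, for an absolute $c_1\in(0,1)$,

$$\Pr(\Omega,\ \omega>2e^{-\Delta})\le3e^{-c_1\Delta}.\tag{7}$$

*Step 4 (proof of (7)).* The terms with $s\ne s_*$ have total mean at most $2^b/(\beta N)\le e^{-2\Delta}$, provided $c_0$ is small. Their sum exceeds $e^{-\Delta}$ with probability at most $e^{-\Delta}$.

For the remaining term put $u=64\Delta$. On $\Omega$, if $L(X)\le e^{-u}L_0(X)$, this term is at most $2^be^{61\sqrt d-u}/\beta\le e^{-\Delta}$. Consider the affinity of $\mathcal N(\mu,vI)$ and $\mathcal N(Y/2,I/2)$:

$$A=\mathbb E\Big[\sqrt{L(X)/L_0(X)}\ \Big|\ Y,y,\sigma\Big]=\Big(1-\frac{(v-1/2)^2}{(v+1/2)^2}\Big)^{d/4}\exp\Big(-\frac{\|\mu-Y/2\|^2}{4v+2}\Big).$$

If $A\le e^{-u}$, Markov's inequality bounds the conditional probability of $L(X)>e^{-u}L_0(X)$ by $e^{-u/2}$.

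If $A>e^{-u}$, then $|v-1/2|\le3\sqrt{u/d}\le1/4$ and $\|\mu-Y/2\|\le\sqrt{6u}$. Hence

$$w:=y-Y=\frac{\mu-Y/2+(v-1/2)Y}{1-v}$$

satisfies $\|w\|^2\le C_1\Delta$ whenever $\|Y\|\le2\sqrt d$, for an absolute $C_1$. Since $y-X=G+w$, the indicator for $s_*$ can equal one on $\Omega$ only if $\|\Theta w\|^2\ge b/8$.

The matrix $\Theta$ is independent of $(Y,y,\sigma)$. The random projection bound of Dasgupta & Gupta (2003) gives, for fixed $w\ne0$ and $a\ge6$,

$$\Pr\big(\|\Theta w\|^2\ge a(b/d)\|w\|^2\big)\le e^{\frac b2(1-a+\log a)}\le e^{-ab/4}.$$

Take $a=d/(8C_1\Delta)$, which is at least $6$ when $c_0$ is small. Because $db=\Delta^2$, the bound is $e^{-\Delta/(32C_1)}$. This proves (7).

*Step 5 (coupling the runs).* If $\|\mu\|\le12\sqrt d$ and $\omega\le2e^{-\Delta}$, then on $\Omega$ both answers change by at most $36\sqrt d\,e^{-\Delta}$. If $\|\mu\|>12\sqrt d$, then on $\Omega$ every codeword satisfies

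$$L(x)\le v^{-d/2}\exp\Big(-\frac{9\|\mu\|^2}{32v}+\frac{9d}2\Big)\le e^{-\|\mu\|^2/4}.$$

The second inequality holds because the middle expression increases in $v\in(0,1]$. The same bound on the change of the answers therefore holds in this case too.

Such a change moves the law of the noisy answer by at most $Cd^{3/2}e^{-\Delta}/\varepsilon$ in total variation. Couple the true and reference answers maximally, one call at a time. The probability that $\Omega$ occurs and the runs separate is at most

$$Q\big(3e^{-c_1\Delta}+Cd^{3/2}e^{-\Delta}/\varepsilon\big)=o(1).$$

Now restore the factor $1-\beta$ from the conditioning in Step 2. With probability at least $0.09$, three things hold together: the product (1) has mass $1-o(1)$ at $X$, its mean is within $o(1)$ of $X$, and $\|\hat X-X\|>\sqrt d/2$. By averaging, this is true for some fixed instance whose codewords all have norm at most $3\sqrt d$. Since $0.09>1/12$, both conclusions follow. □

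### A.8 Theorem 3

Take $\tau^2=1/d$, so that $D\le4$ and $1/\zeta\le T^C$. Lemma 1 gives $e^\ell=n$. Put $\eta=\zeta/(8n)$. By Proposition 1, it suffices to prove (2) with $\mathbb P$ in place of $\mathbb Q$ and with failure probability at most $8\eta$.

*A common reduction.* Suppose $(Z',X)$ has density $\varrho$ relative to $\gamma\otimes p$, and

$$\Pr\big(\varrho(G,X)<\lambda\big)\le3\eta.\tag{8}$$

Let $\tilde U$ be the density of $X+\sigma_kZ'$. For $Y_k=X+\sigma_kG$ we have

$$\tilde U(Y_k)/p_k(Y_k)=\mathbb E[\varrho(G,X)\mid Y_k].$$

If this is below $\lambda/2$, then $\Pr(\varrho<\lambda\mid Y_k)>1/2$. That event has probability at most $6\eta$.

Now suppose $\mathrm{TV}(U_k,\tilde U)\le\varepsilon\le\eta\lambda/4$. The set where $\tilde U-U_k>\lambda p_k/4$ has $p_k$-mass at most $\eta$. Hence $U_k$ is an adequate guide with $M_0=4/\lambda$. It remains to establish (8).

*Part (i).* Take $Z'=Z$ and $U_k=V_{\sigma_k}$. If $n=1$, then $\rho=1$ and we are done. For $n\ge2$, exchangeability gives

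$$\rho(z,x)=n\Pr(1\to1\mid z_1=z,\ x_1=x).\tag{9}$$

The optimal permutations do not change when all sources are translated by the same vector. Let $\bar z$ be the mean of $z_2,\dots,z_n$. The centered sources $(z_i-\bar z)_{i\ge2}$ are independent of $(z_1,\bar z)$. Consequently,

$$\rho(z_1,x)=n\,\mathbb E[f_x(\xi)\mid z_1],\qquad\xi=\sqrt{1-1/n}\,(z_1-\bar z),$$

for a function $0\le f_x\le1$ with $\mathbb Ef_x(\xi)=1/n$. The vector $\xi$ is standard Gaussian and has correlation $\sqrt{1-1/n}$ with $z_1$. Lemma 2 gives (8) with $\lambda=(\eta/n)^{2n}\ge T^{-Cn}$.

*Part (ii).* We may assume $n\ge2$. Choose the constant in the hypothesis so that (4) fails with probability at most $\eta/(2n)$. Call $x$ *exposed* if (4) fails with conditional probability at most $1/(2n)$ given $X=x$. Then $X$ is exposed outside probability $\eta$. Every exposed point satisfies $\|x-\mu\|\le R$. Define

$$A=\alpha^{-1}\sqrt{8\log(8n^2/\eta)},\qquad\lambda=\tfrac12\exp\big(-2A^2-2A\sqrt{2\log(1/\eta)}\big)\ge T^{-C/\alpha^2}.$$

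For any fixed $w$ with $\|w\|\le2A$, the Gaussian tail bound gives

$$\Pr\big(\kappa_1(G+w)/\kappa_1(G)<2\lambda\big)\le\eta.\tag{10}$$

First suppose $\sigma_k>R/(2A)$. Take $U_k(y)=\kappa_{\sigma_k^2}(y-\mu)$. This is the law of $X+\sigma_k(G-w(X))$ with $w(x)=(x-\mu)/\sigma_k$. Thus (10) proves (8).

Now suppose $\sigma_k\le R/(2A)$. Put $w(x)=A(x-\mu)/R$, $Z'=Z-w(X)$, and $\theta=1-\sigma_kA/R\ge1/2$. Then

$$X+\sigma_kZ'=(1-\theta)\mu+\theta\big(X+(\sigma_k/\theta)Z\big).$$

So a shift that depends on the unknown $X$ can be implemented by one rescaled call:

$$U_k(y)=\theta^{-d}\,V_{\sigma_k/\theta}\big((y-(1-\theta)\mu)/\theta\big).$$

This guide is within $\varepsilon$ of $\tilde U$ in total variation, and

$$\varrho(g,x)=\rho(g+w(x),x)\,\frac{\kappa_1(g+w(x))}{\kappa_1(g)}.$$

Fix an exposed $x_1=x$ and set $z_1=G+w(x)$. With probability at least $1/2$, all other targets $x_j$ satisfy (4) with $x$. In that case the unit vectors $u_j=(x-x_j)/\|x-x_j\|$ satisfy $\langle w(x),u_j\rangle>\alpha A$. Set $u_j=0$ if $x_j=x$.

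The inequalities $\langle G,u_j\rangle\ge-\alpha A/2$ and $\langle z_i,u_j\rangle\le\alpha A/2$, for all $i,j\ge2$, fail with probability at most $2n^2e^{-\alpha^2A^2/8}=\eta/4$. Outside probability $\eta$ over $G$, their conditional failure probability is therefore at most $1/4$.

When all these conditions hold, $\langle z_1-z_i,\,x_1-x_j\rangle>0$ for all $i,j\ge2$. Any matching with $1\to j$ and $i\to1$ is then strictly improved by a swap, so $1\to1$. By (9), $\rho(G+w(x),x)\ge n/4\ge1/2$ outside probability $\eta$. Together with (10) and the bound on unexposed points, this proves (8). □

### A.9 Theorem 4

Let $h=d/2$, and write vectors as $x=(x',x'')\in\mathbb R^h\times\mathbb R^h$. Let $\alpha$ be the acute angle with $\sin\alpha=1/20$. Put $\theta=\cos\alpha$ and $A=C_0\Gamma^2$, where $C_0$ is a large constant.

*Step 1 (the potential).* Let $\Pi$ be a Poisson process with intensity $\nu=\lambda\,\mathrm{Leb}(dx')\otimes\mathrm{Unif}(dx'')$. The second factor is the uniform law on the sphere of radius $\sqrt h$. Define

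$$\varphi_0(z)=\tfrac A2\|z'\|^2+\theta\sqrt h\,\|z''\|,\qquad f_x(z)=\langle x,z\rangle-\frac{\|x'\|^2}{2A},\qquad\varphi=\max\Big\{\varphi_0,\ \sup_{x\in\Pi}f_x\Big\}.$$

The point $x$ can affect $\varphi$ only on the closed set

$$S_x=\{f_x\ge\varphi_0\}=\Big\{z:\ \langle x'',z''\rangle-\theta\sqrt h\,\|z''\|\ge\frac{\|x'-Az'\|^2}{2A}\Big\}.$$

Almost surely, each bounded set meets finitely many $S_x$. Thus $\varphi$ is finite and convex. Let $p$ be the law of $X=\nabla\varphi(Z)$, so that $\nabla\varphi$ is the OT map to $p$. The formula for $S_x$ gives $\|X\|\le CA(\|Z\|+\sqrt h)$. This bounds the second moment by $CA^2d$ and the fourth by $CA^4d^2$.

Let $\omega_h$ be the volume of the unit ball in $\mathbb R^h$. Put $m_h=\mathbb E(u_1-\theta)_+^{h/2}$ for a uniform unit vector $u$. A cap of angle $\alpha/2$ has measure at least $c^h$, so $m_h\ge C_1^{-h}$ for an absolute $C_1$. Choose $\lambda$ so that $\lambda\omega_h=(Ah)^{-h/2}/m_h$. Integrating first over $x'$ gives

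$$n(z):=\nu\{x:z\in S_x\}=\big(2\|z''\|/\sqrt h\big)^{h/2}.$$

Since $\|Z''\|\ge\frac34\sqrt h$ outside probability $e^{-ch}$,

$$\Pr\big(\varphi(Z)=\varphi_0(Z)\big)=\mathbb Ee^{-n(Z)}\le2e^{-ch}.$$

The bound $\mathbb E\|Z''\|^{2h}\le(3h)^h$ also gives $\mathbb En(Z)\le2^h$.

*Step 2 (planting a point).* If $\varphi(Z)>\varphi_0(Z)$, then almost surely $X\in\Pi$ and $Z\in S_X$. The Mecke formula (Last & Penrose, 2017) states that, for $F\ge0$,

$$\mathbb E\sum_{x\in\Pi}F(x,\Pi\setminus\{x\})=\int\mathbb EF(x,\Pi)\,\nu(dx).$$

Define a *planted experiment* as follows. Draw $x$ from the normalization of $\gamma(S_x)\nu(dx)$, add it to an independent copy of $\Pi$, and set $X=x$. The normalizing constant is $\mathbb En(Z)$. For any event $E$ determined by the instance, $X$, and independent randomness, the Mecke formula gives

$$\Pr(E)\le2e^{-ch}+2^h\Pr\nolimits_{\rm planted}(E).\tag{11}$$

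The weight $\gamma(S_x)$ does not depend on $x''$. In the planted experiment, $x''$ is therefore uniform and independent of $x'$, and $x'$ has a density.

*Step 3 (recovery is possible).* Decode $X+\Gamma G$ by choosing the point of the process nearest in the first block. If $\|G'\|\le2\sqrt h$, an error requires another point whose first block is within $4\Gamma\sqrt h$ of $X'$. The planted probability of such a point is at most

$$\lambda\omega_h(4\Gamma\sqrt h)^h\le(4C_1\Gamma/\sqrt A)^h\le4^{-h}$$

when $C_0$ is large. We apply (11) to this event and add $\Pr(\|G'\|>2\sqrt h)\le e^{-h/2}$ separately. The decoding error, averaged over instances, is at most $Ce^{-ch}$.

*Step 4 (calls miss the planted point).* In the planted experiment, run the algorithm on $Y=x+G$ using the potential *without* $x$. Each call selects a point $z$. If $z\notin S_x$, the two potentials agree near $z$. By uniqueness of the solution of $y\in\sigma z+\partial\varphi(z)$, both oracles then return the same point and the same germ.

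If $z\in S_x$ and $z''=0$, then $x'=Az'$. This has probability zero, because $x'$ has a conditional density given the reference run. If $z\in S_x$ and $z''\ne0$, then $z''$ is within angle $\alpha$ of $x''$. Likewise, an output within $\sqrt d/30\le\sqrt h/20$ of $x$ has its second block within angle $\alpha$ of $x''$.

Condition on $x'$, $G'$, $\Pi$ and the algorithm's randomness. Each of these directions is then a function of $Y''=x''+G''$ alone. A cap of angle $\alpha$ has measure at most $(\sin\alpha)^{h-1}$. The probability that one such direction is within angle $\alpha$ of $x''$ is therefore at most

$$20^{1-h}\int_{\mathbb R^h}\sup_{\|u\|=\sqrt h}\frac{e^{-\|y-u\|^2/2}}{(2\pi)^{h/2}}\,dy\le20^{1-h}(2e)^{h/2}\le20\cdot8^{-h}.$$

Here we used $\|y-u\|^2\ge\|y\|^2/2-h$. There are at most $2^h+1$ directions, so the planted success probability is at most $40\cdot4^{-h}$. By (11), the true success probability, averaged over instances, is at most $Ce^{-ch}$.

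*Step 5 (fixing an instance).* Choose an instance on which the sum of the decoding error and the algorithm's success probability is at most $Ce^{-ch}$. Adding noise to $Y$ gives a decoder from $Y$ with the same error, and the maximum a posteriori decoder does at least as well.

Any posterior sample $X^*$ given $Y$ agrees with that decoder outside probability $Ce^{-ch}$, as does $X$. This rules out $(\sqrt d/30,\,0.99)$-composition. Taking $X^*$ conditionally independent of $X$ and applying Cauchy–Schwarz with the fourth-moment bound gives

$$\mathbb E\|X-\mathbb E[X\mid Y]\|^2=\tfrac12\mathbb E\|X-X^*\|^2\le CA^2d\,e^{-ch/2}.$$

Adjusting $c$ completes the proof. □
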